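\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Optimal Dictionary Size of Variable-to-Fixed Length Lossy Coding for Nondegenerate Discrete Memoryless Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
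We study lossy compression of a finite-alphabet memoryless source with a dictionary of $M$ reproduction words of unequal lengths. The encoder may parse the source in any way, and it sends one fixed-length index per phrase. Under a nondegeneracy condition on the optimal test channel, the smallest dictionary attaining average distortion $D$ at average phrase length $N$ satisfies $\ln M=NR(D)+\frac12\ln N-\ln\ln N+\mathrm{const}+o(1)$, with an explicit constant. Block codes of length $N$, even with entropy coding, need $NR(D)+\frac12\ln N-O(1)$ nats, and so do dictionaries parsed by a stopping time. We obtain the expansion, to the same accuracy, for decoders with $S$ states whenever $\ln S=o(\sqrt N)$. Under the same condition, we also show that the stopping-time model of Truong and Tan has second-order term $\frac12\ln N+O(1)$ when the distortion constraint can and must be met with probability one.
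\end{abstract}

\section{Introduction}
We ask how large a dictionary must be in order to describe a memoryless source, within a given distortion, by phrases of a given average length. For lossless compression with uniquely parsable dictionaries, the answer is due to Tunstall~\cite{Tunstall}. His tree with $M$ leaves has an average phrase length $N$ for which $\ln M$ equals $N$ times the entropy plus a bounded term; see~\cite{Drmota} for a fine analysis. Savari~\cite{Savari} studied dictionaries that admit several parsings. Savari and Gallager~\cite{SG} and Yamamoto and Yokoo~\cite{YY} let the dictionary change from phrase to phrase. Ziv~\cite{Ziv} showed that variable-to-fixed length codes can outperform fixed-to-variable length codes on Markov sources.

In lossy compression, dictionaries with words of unequal lengths are known as variable-dimension vector quantizers~\cite{Chou,Effros,Makur}. They are parsed by dynamic programming, and the literature on them concerns design algorithms and experiments. Fundamental limits of lossy variable-to-fixed length codes were taken up by Truong and Tan~\cite{TT} and, for universal codes, by Iri~\cite{Iri}. Truong and Tan end each phrase at a stopping time. They compared such codes with fixed-to-variable length codes at first order, and left the order of the next term open.

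Much more is known for codes with a fixed input length $n$. Under an average distortion constraint, Pilc~\cite{Pilc} and Zhang, Yang and Wei~\cite{ZYW} identified a penalty of $\frac12\ln n$ nats per block. Tan~\cite{Tan} recently found the same penalty as the third-order term under an excess-distortion constraint. For fixed-to-variable length codes, Fan~\cite{Fan} determined the coefficient of $\ln n$ in general. Under the assumptions of the present paper, it is $\frac12$ for average distortion. If the distortion constraint must hold with probability one, the least expected length is
\begin{align}\label{eq:fan}
nR(D)+\frac{1+\bone\{\var\jmath(X)>0\}}{2}\ln n+O(1),
\end{align}
where $R(D)$ is the rate-distortion function and $\jmath$ is the $D$-tilted information.

Our main result determines the optimal size of a lossy dictionary up to a factor $1+o(1)$. For a finite-alphabet memoryless source with a nondegenerate test channel, under an average distortion constraint and with no restriction on the parsing,
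\begin{align}\label{eq:intro}
\ln M^*=NR(D)+\tfrac12\ln N-\ln\ln N+\ln 2+\kappa+o(1).
\end{align}
The constant $\kappa$ is explicit. When the test channel uses as many letters as the source has, it equals $\frac12\ln(2\pi V)$, where $V$ is the conditional information variance of the backward channel. The negative term in~\eqref{eq:intro} is not available to block codes or to Tunstall-type parsing. Variable-to-fixed length codes therefore beat fixed-to-variable length codes by an unbounded amount per phrase, although the source has no memory. We also determine the second-order term in the model of~\cite{TT} at zero excess-distortion probability.

The idea behind~\eqref{eq:intro} is as follows. The penalty $\frac12\ln N$ arises because the information density of a phrase must fall in a window of constant width, an event of probability of order $N^{-1/2}$. A phrase, however, may end at any of about $\sqrt N$ positions. An encoder that keeps one partial parsing per position holds a population whose scores are spread over a range $\ln\sqrt N$, and the window widens to that size. This mechanism produces the $\ln\ln$ term in the velocity of the solvable particle systems of Brunet, Derrida, Mueller and Munier~\cite{BD,BDMM}; see also~\cite{CQR}. From them we borrow the use of a log-partition function to locate the population. Our converse adapts first-moment arguments for branching random walks confined to a strip, as in~\cite{BG}, and uses a decomposition of cumulative-sum type~\cite{Page}. Those particle systems have independent random weights. Here the converse must cover every dictionary, and the direct part must use one dictionary at every position.

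\section{Problem Setting}
Let $\{X_i\}_{i\ge1}$ be i.i.d.\ with a distribution $P$ of full support on a finite set $\calX$. Let $\calY$ be a finite reproduction alphabet and let $d:\calX\times\calY\to[0,\infty)$. Logarithms are natural. Distributions and channels are extended to words by products. The functions $d,\jmath,\iota,\alpha,\beta$ below are extended to words by \emph{sums}; for example, $d(x^\ell,y^\ell)=\sum_i d(x_i,y_i)$.

\begin{definition}\label{def:code}
For real $N\ge1$, an \emph{$(M,N,D,S)$-dictionary code} consists of the following.
\begin{itemize}
\item For each state $\sigma\in\{1,\ldots,S\}$, a list of $M$ entries $(y,\sigma')$, where $y$ is a nonempty word over $\calY$ and $\sigma'$ is a state. The decoder starts in state $1$. On receiving an index, it looks up that entry in the current list, outputs $y$ and moves to $\sigma'$.
\item For each $T$, a possibly randomized encoder that maps $X^T$ to a string of $K_T$ indices, such that the output first reaches length at least $T$ at the last index. With $Y^T$ denoting the first $T$ output letters, we require
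\begin{align}\label{eq:constraints}
\limsup_{T\to\infty}\frac{\bbE K_T}{T}\le\frac1N,\qquad \limsup_{T\to\infty}\frac{\bbE\, d(X^T,Y^T)}{T}\le D.
\end{align}
\end{itemize}
The least $M$ for which such a code exists is denoted by $M^*(N,D,S)$.
\end{definition}

The basic case is $S=1$, in which the decoder is a single table of $M$ words. The source segment reproduced by one word is called a \emph{phrase}. The decoder sees only the indices, so the rate is at most $(\ln M)/N$. In the model of~\cite{TT}, by contrast, the decoder is also told the length of the phrase. At zero excess-distortion probability, that model reads as follows.

\begin{definition}\label{def:st}
Let $M^*_{\rm st}(N,D)$ be the least $M$ for which there are codebooks $\calC_\ell\subseteq\calY^\ell$ with $|\calC_\ell|\le M$, and a stopping time $\tau$ of the source with $N\le\bbE\tau<\infty$, such that almost surely some $y\in\calC_\tau$ satisfies $d(X^\tau,y)\le\tau D$.
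\end{definition}

We make two assumptions throughout.
\begin{itemize}
\item (A1) $\bbE\min_y d(X,y)<D<\min_y\bbE\, d(X,y)$. In particular, $R:=R(D)>0$.

Let $(X,Y)$ attain $R(D)$, let $Q$ be the law of $Y$, and let $\calY_0$ be its support. Put $\lambda=-R'(D)>0$ and
\begin{align}
\jmath(x)&:=-\ln\sum_y Q(y)e^{\lambda(D-d(x,y))},&
\iota(x;y)&:=\jmath(x)+\lambda(D-d(x,y)),\label{eq:iota}\\
\theta(y)&:=\sum_x P(x)e^{\iota(x;y)},&
W(x|y)&:=P(x)e^{\iota(x;y)}/\theta(y).
\end{align}
By~\cite[Theorem 9.4.1]{Gallager}, we have $P_{XY}(x,y)=P(x)Q(y)e^{\iota(x;y)}$ and $\bbE\jmath(X)=\bbE\iota(X;Y)=R$. Moreover $\theta\le1$, with equality on $\calY_0$.
\item (A2) $\theta(y)<1$ for $y\notin\calY_0$, and the vectors $W(\cdot|y)$, $y\in\calY_0$, are linearly independent.
\end{itemize}

We now define $\kappa$. Let $\alpha(x)\in\bbR^{|\calX|-1}$ have coordinates $\bone\{x=x'\}-P(x')$, where $x'$ runs over all letters but one. Define $\beta(y)\in\bbR^{|\calY_0|-1}$ from $Q$ in the same way. Let $(G_X,G_Y,G_\iota)$ be a centered Gaussian vector with the covariance of $(\alpha(X),\beta(Y),\iota(X;Y))$. This covariance is nonsingular. Indeed, $P_{XY}$ is positive on $\calX\times\calY_0$, and if $\iota$ were a function of $x$ plus a function of $y$ on that set, then $R$ would vanish. Put
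\begin{align}
\Sigma_X:=\cov(\alpha(X)),\qquad \Sigma:=\bbE\big[\cov\big((\alpha(X),\iota(X;Y))\,\big|\,Y\big)\big],\qquad V:=\bbE[\var(\iota(X;Y)|Y)].
\end{align}
Every function of $Y$ is affine in $\beta(Y)$. Hence $\Sigma$ is also the covariance of $(G_X,G_\iota)$ given $G_Y$, and $\bbE[\alpha(X)|Y]=A\beta(Y)$ for a matrix $A$. By (A2), $A$ is injective. Let $\calZ:=\operatorname{range}(A)\times\bbR$, and let $\phi_\Omega$ be the centered Gaussian density with covariance $\Omega$. Define
\begin{align}\label{eq:kappa}
\kappa:=\min_{\Gamma}\ \bbE\ln\frac{\phi_{\Sigma_X}(G_X)}{\phi_{\Sigma+\Gamma}(G_X,0)},
\end{align}
where $\Gamma$ runs over the positive semidefinite matrices with range in $\calZ$. Appendix~\ref{app:gauss} finds the minimizer by reverse water-filling.

\section{Main Results}
\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $N\to\infty$ and let $S=S_N\ge1$ satisfy $\ln S=o(\sqrt N)$. Then
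\begin{align}\label{eq:main}
\ln M^*(N,D,S)=NR(D)+\tfrac12\ln N-\ln\ln(S\sqrt N)+\kappa+o(1).
\end{align}
Here $\kappa\ge\frac12\ln(2\pi V)$, with equality if $|\calY_0|=|\calX|$.
\end{theorem}

\begin{proposition}\label{prop:block}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] A prefix-free fixed-to-variable length code for $X^N$, $N$ an integer, with expected distortion at most $ND$ has expected length at least $NR(D)+\frac12\ln N-O(1)$ nats.
\item[(b)] Let $\tau$ be a stopping time with $\bbE\tau\ge N$. If $X^\tau$ is reproduced by a word of length $\tau$ from a list of $M$ words, with expected distortion at most $D\,\bbE\tau$, then $\ln M\ge NR(D)+\frac12\ln N-O(1)$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:st}
Assume (A1), (A2) and $\max_x\min_y d(x,y)\le D$. Then
\begin{align}
\ln M^*_{\rm st}(N,D)=NR(D)+\tfrac12\ln N+O(1).
\end{align}
\end{theorem}

The two halves of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. Proposition~\ref{prop:block} and Theorem~\ref{thm:st} are proved in Appendices~\ref{app:block} and~\ref{app:st}. We add several comments.
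\begin{itemize}
\item Taking $S=1$ gives~\eqref{eq:intro}. By Proposition~\ref{prop:block}, free parsing saves at least $\ln\ln N-O(1)$ nats per phrase over both classical kinds of code. The comparison is at equal phrase length, not at equal delay: our encoder looks $O(N\ln^3N)$ symbols ahead. Part (a) is included for this comparison, and it is close to~\cite[Lemma 4]{Fan}.
\item Under Hamming distortion with $0<D<(|\calX|-1)\min_xP(x)$, both assumptions hold and $\calY_0=\calX$. The constant term in~\eqref{eq:intro} is then $\frac12\ln(8\pi V)$. For a fair binary source, $V=D(1-D)\ln^2\frac{1-D}{D}$. Note that $V$ is not the rate-dispersion $\var\jmath(X)$, which vanishes in this example.
\item In~\eqref{eq:main}, the position of a phrase boundary acts as $\sqrt N$ additional states. If $\ln S\sim N^a$ with $0<a<\frac12$, the coefficient of $\ln N$ drops to $\frac12-a$. With $\ln S$ close to $\sqrt N$, the redundancy per phrase grows as slowly as we please. In all these cases the decoder stores only $M^{1+o(1)}$ words.
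\item Theorem~\ref{thm:st} has no $\sqrt N$ term. When $\var\jmath(X)>0$, its logarithmic term is half of that in~\eqref{eq:fan}; recall that this decoder is told $\tau$ for free. The code has $\bbE\tau=N+O(1)$, so it also meets the upper constraint on $\bbE\tau$ imposed in~\cite{TT}.
\item We take the excess-distortion probability $\varepsilon$ to be zero because the model of~\cite{TT} degenerates for $\varepsilon>0$. Under the assumptions of Theorem~\ref{thm:st}, pick a word $x^m$ of probability $p\in(0,\varepsilon]$. If $X^m=x^m$, stop at time $m+\lceil(N-m)/p\rceil$ and output anything. Otherwise stop at time $m$ and describe $X^m$ exactly. Then $N\le\bbE\tau\le N+1$ and $M=|\calX|^m$. The optimal rate is therefore $0$, and not $(1-\varepsilon)R(D)$ as stated in~\cite[Theorem 1]{TT}. The converse there inserts a stopping time into a bound derived for deterministic lengths.
\item Our dictionaries are obtained by random coding. We do not treat explicit constructions, continuous alphabets, sources with memory, or test channels that violate (A2).
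\end{itemize}

\section{Achievability}\label{sec:ach}
From now on $N$ is large, and
\begin{align}
L_0:=\ln(S\sqrt N),\qquad n:=\lfloor N\rfloor,\qquad k:=\lceil\ln^3N\rceil.
\end{align}
Thus $\frac12\ln N\le L_0=o(\sqrt N)$. The positive constants $c,C$ may change from line to line. They may depend on any quantity declared fixed, but not on $N$.

We first state three auxiliary lemmas. Lemma~\ref{lem:search} then analyzes a search in a random dictionary, and Lemma~\ref{lem:ach} turns the search into a code.

A \emph{profile} is a function $g(b,\eta)=g_1(b)+g_2(b,\eta)$ on $\bbR\times\bbR^{|\calY_0|-1}$, where $g_1,g_2\ge0$ are continuous and compactly supported, and $g_1\not\equiv0$. It will describe the lengths and compositions of the words. Let $p(\eta,t|\xi)$ be the density of $(G_Y,G_\iota)$ given $G_X=\xi$. For $\mu\in\bbR$, put
\begin{align}
\|g\|:=\int\bbE\, g(b,G_Y)\,db,\qquad
f_{g,\mu}(\xi):=\iint e^{\mu b}g(b,\eta)\,p(\eta,-Rb|\xi)\,d\eta\,db,\qquad
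\Psi_g(\mu):=\bbE\ln f_{g,\mu}(G_X).
\end{align}
The function $f_{g,\mu}$ is continuous and satisfies $e^{-C(1+\|\xi\|^2)}\le f_{g,\mu}(\xi)\le C$.

\begin{lemma}\label{lem:gauss}
The minimum in~\eqref{eq:kappa} is attained, and $\kappa\ge\frac12\ln(2\pi V)$, with equality if $|\calY_0|=|\calX|$. For every $\gamma>0$ there exist:
\begin{itemize}
\item[(a)] a profile $g$ with $g_1>0$ on $[-2,2]$, $\|g\|\le e^\gamma$, and $\Psi_g(\mu)\ge-\kappa-\gamma$ for all $\mu$;
\item[(b)] a continuous function $\psi$, constant outside a compact set, with $\bbE\psi(G_X)\ge\kappa-\gamma$ and
\begin{align}\label{eq:dual}
\int e^{\psi(\xi)}\phi_\Sigma((\xi,0)-z)\,d\xi\le e^{\gamma/2}\qquad\forall\, z\in\calZ.
\end{align}
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:window}
Let $(Z',Z'')\in\bbR^m\times\bbR$ be $N^{-1/2}$ times a sum of at most $2N$ independent, uniformly bounded random vectors. Suppose it has mean $z$ and covariance $\Omega+o(1)$, with $\Omega$ fixed and nonsingular. Let $h$ be continuous and constant outside a compact set. If $I$ is an interval containing $t$, with $|I|\to0$ and $|I|\sqrt N\to\infty$, then
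\begin{align}
\bbE\big[h(Z')\bone\{Z''\in I\}\big]=|I|\Big(\int h(\zeta)\phi_\Omega((\zeta,t)-z)\,d\zeta+o(1)\Big).
\end{align}
This holds uniformly in $z$ and $t$, and uniformly over any family of such $h$ that is compact in the supremum norm.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $Z$ be a sum of $\ell$ independent, uniformly bounded random variables with $\var Z\ge c\ell$.
\begin{itemize}
\item[(a)] $\bbE[e^{-Z}\bone\{Z\ge u\}]\le Ce^{-u}/\sqrt\ell$ for all $u$.
\item[(b)] There are constants $c_0,C_0$ with the following property. If $\ell$ is large, $a\le c_0\sqrt\ell$, and $I\subseteq[\bbE Z-a\sqrt\ell,\bbE Z+a\sqrt\ell]$ is an interval with $|I|\ge C_0$, then $\bbP(Z\in I)\ge|I|\,\ell^{-1/2}e^{-C(1+a^2)}$.
\end{itemize}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:gauss} and~\ref{app:clt}. In this section we apply the last two to $Y^\ell\sim P_{Y|X}(\cdot|x)$, for a source word $x\in\calX^\ell$ whose type is close to $P$. Every function of a source letter is affine in $\alpha$. Hence $(\beta(Y^\ell),\iota(x;Y^\ell)-\ell R)$ has mean $\bbE[(G_Y,G_\iota)|G_X=\alpha(x)]$. As the type of $x$ tends to $P$, its covariance divided by $\ell$ tends to that of $(G_Y,G_\iota)$ given $G_X$.

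For a word $y$ of length $\ell$, put $b(y):=(\ell-N)/\sqrt N$ and $\iota_s(y):=\iota(X_{s+1}^{s+\ell};y)$. For a profile $g$ and a word $y$ over $\calY_0$, put
\begin{align}
q_g(y):=N^{-1/2}\,g\big(b(y),\beta(y)/\sqrt N\big)\,Q(y).
\end{align}
By the central limit theorem, $\sum_yq_g(y)\to\|g\|$. In the \emph{random $(g,\Lambda)$-dictionary}, the list of each state contains a Poisson number of copies of each entry $(y,\sigma')$, with mean $e^\Lambda q_g(y)/S$. These numbers are independent of each other and of the source.

A \emph{path} is a sequence of entries that the decoder can follow from state $1$. Its \emph{$\mu$-score} is the sum of $\iota_s(y)+\mu b(y)$ over its words $y$, where $s$ is the total length of the words preceding $y$. Fix $B\ge2$ such that $g$ vanishes for $|b|>B$, and put $H:=\lfloor kN+kB\sqrt N\rfloor$. Every path of $k$ entries has total length at most $H$.

\begin{lemma}\label{lem:search}
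Fix a profile $g$, a real $\mu$ and $\gamma\in(0,\frac14)$, and let $|\Lambda-NR|\le\ln N$. There is a function $F$ of $X^H$ with
\begin{align}\label{eq:F}
F\le k(NR+C\ln N),\qquad \bbE F\ge k\Big(\Lambda+\ln\frac{L_0}{\sqrt N}+\Psi_g(\mu)-8\gamma\Big),
\end{align}
such that, with probability at least $1-N^{-c}$, the random $(g,\Lambda)$-dictionary contains a path of $k$ entries with $\mu$-score at least $F$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Good source strings.} For $0\le j\le k$, let $\calT_j$ be the set of integers $t$ with $|t-jN|\le jB\sqrt N$. These sets are disjoint. Put $\calT:=\bigcup_{j<k}\calT_j$ and $\xi_j:=\alpha(X_{(j-1)n+1}^{jn})/\sqrt N$.

Say that a word $y$ in the support of $q_g$ \emph{matches} at $s$ if $\iota_s(y)\ge NR/2$. Let $\calW_s$ be the set of words that match at $s$ and at no other point of $\calT$. Call $X^H$ \emph{good} if, for all $1\le j\le k$, $s\in\calT_{j-1}$ and $t\in\calT_j$,
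\begin{gather}
\|\alpha(X_{s+1}^t)/\sqrt N-\xi_j\|\le N^{-1/5},\qquad \|\xi_j\|^2\le c_1\ln N,\label{eq:good1}\\
\sum_yq_g(y)e^{\iota_s(y)}\bone\{y\text{ matches at some }s'\in\calT\setminus\{s\}\}\le e^{-cN}.\label{eq:good2}
\end{gather}
The constant $c_1>0$ is chosen in Step 2. The two segments compared in~\eqref{eq:good1} differ in $O(k\sqrt N)$ positions. By Hoeffding's inequality, \eqref{eq:good1} therefore holds with probability at least $1-N^{-c}$.

For~\eqref{eq:good2}, fix $\ell$ and $s'\ne s$. The weight $Q(y)e^{\iota_s(y)}$ makes the pairs $(X_{s+i},Y_i)$, $i\le\ell$, i.i.d.\ with law $P_{XY}$, and leaves the other source letters independent of them. Each term $\iota(X_{s'+i};Y_i)$ of $\iota_{s'}(Y^\ell)$ then has independent arguments, so its mean is at most $0$ by Jensen's inequality. Each pair, and each remaining source letter, affects at most two terms. By McDiarmid's inequality, a match at $s'$ has probability at most $e^{-cN}$. A union bound and Markov's inequality now show that $X^H$ is good with probability at least $1-N^{-c}$. In Steps 2 and 3, we fix a good $X^H$.

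\emph{Step 2: The weight in a window.} Let $s\in\calT_{j-1}$, and let $I\subseteq[NR-12L_0,NR+12L_0]$ be an interval with $|I|\ge\frac14\ln N$. We claim that
\begin{align}\label{eq:weight}
\sum_{y\in\calW_s}q_g(y)e^{\iota_s(y)+\mu b(y)}\bone\{\iota_s(y)+\mu b(y)\in I\}\ge\frac{|I|}{\sqrt N}\tilde f(\xi_j),
\qquad
\tilde f(\xi):=\begin{cases}e^{-\gamma}f_{g,\mu}(\xi),&\|\xi\|\le\rho,\\ e^{-C_1(1+\|\xi\|^2)},&\|\xi\|>\rho.\end{cases}
\end{align}
Here $\rho$ is any fixed radius, and $C_1$ depends on neither $\rho$ nor $c_1$.

By~\eqref{eq:good2}, extending the sum to all $y$ changes it by at most $Ce^{-cN}$. The words of length $\ell=N+b\sqrt N$ then contribute
\begin{align}\label{eq:onelength}
N^{-1/2}e^{\mu b}\,\bbE\big[g(b,\beta(Y^\ell)/\sqrt N)\,\bone\{\iota_s(Y^\ell)+\mu b\in I\}\big],\qquad Y^\ell\sim P_{Y|X}(\cdot|X_{s+1}^{s+\ell}).
\end{align}
The event confines $(\iota_s(Y^\ell)-\ell R)/\sqrt N$ to an interval of length $|I|/\sqrt N$ located at $-Rb+o(1)$. If $\|\xi_j\|\le\rho$, Lemma~\ref{lem:window} and~\eqref{eq:good1} show that~\eqref{eq:onelength} equals
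\begin{align}
\frac{|I|}{N}\Big(e^{\mu b}\int g(b,\eta)\,p(\eta,-Rb|\xi_j)\,d\eta+o(1)\Big).
\end{align}
The sum over $\ell$ is a Riemann sum of mesh $N^{-1/2}$, and~\eqref{eq:weight} follows. If $\|\xi_j\|>\rho$, keep only the lengths with $g_1(b)\ge c$; there are at least $c\sqrt N$ of them. Lemma~\ref{lem:local}(b), with $a=C(1+\|\xi_j\|)$, then gives~\eqref{eq:weight}.

Choose $\rho$ so that $\bbE\ln\tilde f(G_X)\ge\Psi_g(\mu)-2\gamma$, and choose $c_1<\gamma/(4C_1)$. For good strings we then have $\tilde f(\xi_j)\ge N^{-\gamma/4}$.

\emph{Step 3: The search.} A \emph{node} is a pair (position, state). Generation $j$ is a set of nodes with positions in $\calT_j$, each carrying one path of $j$ entries that ends there. Let $e^{\Phi_j}$ be the sum of $e^{\text{score}}$ over these paths. Generation $0$ is the node $(0,1)$, with $\Phi_0=0$. Put
\begin{align}
L:=(1-2\gamma)L_0,\qquad u_j:=\Phi_{j-1}+\Lambda-\tfrac12\ln N-(1-\gamma)L_0.
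\end{align}
For $1\le j<k$, extend the path at each node $(s,\sigma)$ of generation $j-1$ by each entry in the list of $\sigma$ whose word lies in $\calW_s$. Call an extension a \emph{candidate} if its score lies in $[u_j,u_j+L]$. Generation $j$ consists of the nodes at which exactly one candidate ends.

The sets $\calW_s$ are disjoint, so no entry is examined twice. Given the earlier generations, the candidates ending at different nodes thus form independent Poisson processes. Each score in generation $j-1$ is within $L+\ln(S|\calT_{j-1}|)\le3L_0$ of $\Phi_{j-1}$. Hence, for each parent, the increments that produce a candidate form an interval to which~\eqref{eq:weight} applies.

For each length, Lemma~\ref{lem:local}(a) gives $Q(\{y:\iota_s(y)\ge u\})\le Ce^{-u}/\sqrt N$. Also $q_g\le CN^{-1/2}Q$. Summing over parents, the mean number of candidates at any one node is at most
\begin{align}
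\frac{Ce^{\Lambda}}{S\sqrt N}\cdot\frac{e^{\Phi_{j-1}-u_j}}{\sqrt N}=Ce^{-\gamma L_0}=o(1).
\end{align}
Requiring a Poisson point to be alone at its node therefore reduces the expected weight by a factor $1-o(1)$. By~\eqref{eq:weight}, the conditional mean of $e^{\Phi_j}$ is at least $(1-o(1))e^{\Phi_{j-1}+\Lambda}L\tilde f(\xi_j)/\sqrt N$.

Now $e^{\Phi_j}$ is a sum over nodes of independent terms, each between $0$ and $e^{u_j+L}=e^{\Phi_{j-1}+\Lambda-\gamma L_0}/\sqrt N$. Its variance divided by its squared mean is thus at most $Ce^{-\gamma L_0}N^{\gamma/4}\le CN^{-\gamma/4}$. By Chebyshev's inequality, with probability at least $1-CkN^{-\gamma/4}$,
\begin{align}
\Phi_j\ge\Phi_{j-1}+\Lambda-\gamma+\ln\frac{L\tilde f(\xi_j)}{\sqrt N}\qquad\text{for all }1\le j<k.
\end{align}

For the last entry, consider the extensions of generation $k-1$ whose scores lie between $\Phi_{k-1}+\Lambda-3\ln N$ and $\Phi_{k-1}+\Lambda-2\ln N$. By~\eqref{eq:weight}, their expected total weight is at least $e^{\Phi_{k-1}+\Lambda}/N$. Their number is therefore Poisson with mean at least $N$. Except with probability $e^{-N}$, we obtain a path with score at least
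\begin{align}
F:=k\Lambda-3\ln N+\sum_{j=1}^{k-1}\Big(\ln\frac{L\tilde f(\xi_j)}{\sqrt N}-\gamma\Big).
\end{align}

\emph{Step 4: The mean of $F$.} Define $F$ by this formula for all $X^H$. The first bound in~\eqref{eq:F} holds because $\tilde f\le C$. The function $\ln\tilde f$ is almost everywhere continuous and of quadratic growth. By the central limit theorem and uniform integrability, $\bbE\ln\tilde f(\xi_j)\to\bbE\ln\tilde f(G_X)$. The second bound follows, since $\ln(1-2\gamma)\ge-4\gamma$ and $(\ln N)/k\to0$.
\end{IEEEproof}

Two issues remain. The search looks beyond the end of the path that it selects, and it does not control the average length of the words. We settle the first by appending one more word, and the second by varying $\mu$.

\begin{lemma}\label{lem:ach}
Under the assumptions of Theorem~\ref{thm:main}, $\ln M^*(N,D,S)\le NR+\ln(\sqrt N/L_0)+\kappa+o(1)$.
\end{lemma}

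\begin{IEEEproof}
Fix $\gamma\in(0,\frac14)$, take $g$ from Lemma~\ref{lem:gauss}(a), and put
\begin{align}
\Lambda:=NR+\ln(\sqrt N/L_0)+\kappa+12\gamma.
\end{align}

\emph{Closing words.} Let $x\in\calX^n$ satisfy $\|\alpha(x)\|\le\sqrt N\ln N$. By a change of measure and Lemma~\ref{lem:local}(b), for a large constant $C'$,
\begin{align}
Q\big(\{y\in\calY^n:\iota(x;y)\ge NR-C'\ln^2N\}\big)\ge e^{-NR+\ln^2N}.
\end{align}
Random selection and a union bound give $\lceil e^{NR}\rceil$ words of length $n$ such that, for every such $x$, one of them has $\iota(x;y)\ge NR-C'\ln^2N$. We call them \emph{closing words} and add them to every list, with next state $1$. Their number is $o(e^\Lambda)$. With probability at least $1-N^{-3}$, all segments of length $n$ in $X^{H+n}$ satisfy the above condition on $\alpha$.

\emph{The dictionary.} Choose profiles $g_\pm\le g_1$ that depend only on $b$ and are supported in $\pm[1,2]$. By thinning, the random $(g,\Lambda)$-dictionary contains a random $(g_\pm,\Lambda)$-dictionary. For the pairs $(g_\pm,0)$, Lemma~\ref{lem:search} gives $\bbE F\ge k(NR-C_2)$ for some constant $C_2>0$. Put $\mu_0:=2(C_2+1)$.

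Our \emph{tests} are these two pairs, together with the pairs $(g,\mu)$ for $\mu$ in a finite $(\gamma/B)$-net of $[-\mu_0,\mu_0]$. For the latter, $\bbE F\ge k(NR+3\gamma)$. By Chebyshev's inequality, all $S$ random lists have at most $e^{\Lambda+2\gamma}$ entries with probability tending to one. By Markov's inequality, we can fix a realization with this property in which, for each test, the path of Lemma~\ref{lem:search} exists with source probability at least $1-N^{-c}$. After adding the closing words and padding the lists to a common size, we have $\ln M\le\Lambda+3\gamma$.

\emph{The encoder.} Each test defines a rule that produces a \emph{group} of $k+1$ words. The rule takes the path of Lemma~\ref{lem:search} if it exists. Otherwise it takes the best closing word $k$ times in succession. In either case it then appends the best closing word. The total length $\tau$ of the group is a function of $X^H$, and $\tau\ge kN-kB\sqrt N+n\ge H$. Hence $\tau$ is a stopping time and the group depends only on $X^\tau$. The decoder ends in state $1$.

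For a rule, let $u$ and $v$ be the expectations of the averages of $b(y)$ and $\iota_s(y)$ over the group. Apart from an event of probability $N^{-3}$, on which the loss is $O(kN)$, the last word scores at least $NR-C\ln^2N$ and the fallback path scores at least $F-Ck\ln^2N$. Therefore
\begin{align}
(k+1)(v+\mu u)\ge\bbE F+NR-C\ln^2N.
\end{align}
The test $(g,\mu)$ thus gives $v+\mu u\ge NR+2\gamma$. The tests $(g_\pm,0)$ give $\pm u\ge\frac12$ and $v\ge NR-C_2-1$. Always $|u|\le B$. It follows that for \emph{every} real $\mu$, some rule has $v+\mu u\ge NR$.

The convex hull of these finitely many points $(u,v)$ must then meet the ray $\{0\}\times[NR,\infty)$. If it did not, strict separation would give $\mu$ and $t\ge0$ with $\mu u+tv<tNR$ for all rules. We have just excluded $t>0$, and $t=0$ is impossible because $u$ takes both signs. So some random choice among the rules has
\begin{align}
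\bbE\tau=(k+1)N,\qquad \bbE\,\iota(X^\tau;Y^\tau)\ge R\,\bbE\tau.
\end{align}
Wald's identity gives $\bbE\jmath(X^\tau)=R\,\bbE\tau$. By~\eqref{eq:iota}, $\bbE\, d(X^\tau,Y^\tau)\le D\,\bbE\tau$.

The encoder applies this randomized rule repeatedly, simulating any source letters that it needs beyond time $T$. The groups are i.i.d.\ and of bounded length, so the renewal-reward theorem gives~\eqref{eq:constraints}. Since $\gamma$ is arbitrary, the lemma follows.
\end{IEEEproof}

\section{Converse}\label{sec:conv}
The parsing may depend on the whole source string. We handle this with the following consequence of Jensen's inequality. If $\{Z_\omega\}$ is a countable family of nonnegative random variables and $\omega^*$ is any random index, then
\begin{align}\label{eq:kraft}
\bbE\ln Z_{\omega^*}\le\ln\sum_\omega\bbE Z_\omega.
\end{align}

For words $x,y$ of length $\ell$, let $\nu(x',y')$ count the occurrences of the pair of letters $(x',y')$, and let $\nu(y')$ count the occurrences of $y'$ in $y$. Let $m(y)$ be the number of letters of $y$ outside $\calY_0$. Put
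\begin{align}
\delta(x,y):=m(y)+\sum_{x',y'}|\nu(x',y')-\nu(y')W(x'|y')|,\qquad
\Delta(x,y):=\sum_{x',y'}|\nu(x',y')-\ell P_{XY}(x',y')|.
\end{align}
By (A2),
\begin{align}\label{eq:com}
P(x)e^{\iota(x;y)}\le e^{-c\,m(y)}W(x|y).
\end{align}

\begin{lemma}\label{lem:types}
For all $\ell$ and all words $x,y$ of length $\ell$,
\begin{align}
\Delta(x,y)\le C\big(\delta(x,y)+\|\alpha(x)\|\big),\qquad
\bbE\exp\big(\iota(X^\ell;y)+c\,\delta(X^\ell,y)^2/\ell\big)\le C.
\end{align}
\end{lemma}
\begin{IEEEproof}
The vector $\sum_{y'\in\calY_0}(\nu(y')-\ell Q(y'))W(\cdot|y')$ has norm at most $C(\delta+\|\alpha(x)\|)$. By linear independence, its coefficients obey a bound of the same form. This gives the first claim. For the second, use~\eqref{eq:com}, the inequality $m(y)^2/\ell\le m(y)$, and Hoeffding's inequality under $W(\cdot|y)$.
\end{IEEEproof}

Consider an $(M,N,D,S)$-dictionary code. We may assume $\ln M\le NR+\ln N$, as otherwise there is nothing to prove. For a quantity $f$ attached to each phrase and its word, write
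\begin{align}
\av{f}:=\frac NT\,\bbE\sum_{i=1}^{K_T}f_i.
\end{align}
The last phrase is included in full; it passes $T$ by an amount bounded independently of $T$. By~\eqref{eq:constraints} and~\eqref{eq:iota}, we can take $T\ge N^5$ so large that
\begin{align}\label{eq:basic}
\av{1}\le1+N^{-2},\qquad N\le\av{\ell}\le N+N^{-2},\qquad \av{\iota}\ge NR-N^{-2}.
\end{align}
Note that $(N/T)\ln(T+1)\le N^{-2}$.

Call a word \emph{regular} if $|\ell-N|\le N^{3/4}$ and $\sum_{y'}|\nu(y')-\ell Q(y')|\le N^{3/4}$. Let $\chi$ be the indicator that the word is regular. For a phrase $x$, put $\xi:=\alpha(x)/\sqrt N$. All estimates below are uniform over codes.

\begin{lemma}\label{lem:regular}
We have $\av{|\ell-N|}\le C\sqrt{N\ln N}$ and $\av{\chi}=1+O(N^{-1/5})$. For every fixed bounded, uniformly continuous $\psi$,
\begin{align}\label{eq:psiavg}
\av{\chi\,\psi(\xi)}=\bbE\psi(G_X)+o(1).
\end{align}
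\end{lemma}
\begin{IEEEproof}
Apply~\eqref{eq:kraft} to the index strings of length at most $T$, with $Z=\prod_i e^{\iota_i+c\delta_i^2/\ell_i}/(CM)$. For a fixed string the factors are independent, so Lemma~\ref{lem:types} gives $\sum\bbE Z\le T$. Hence
\begin{align}\label{eq:delta}
c\av{\delta^2/\ell}\le\av{1}\ln(CM)-\av{\iota}+N^{-2}\le C\ln N.
\end{align}
Next, let $f$ be a function of source words with $\bbE e^{f(X^\ell)}\le\Theta$ for all $\ell$, where $\Theta\ge1$. Apply~\eqref{eq:kraft} to the sequences of at most $T$ phrase lengths, with $Z=\prod_ie^{f_i-\ell_i/N}/(\Theta N)$. Since $\sum_{\ell\ge1}e^{-\ell/N}\le N$, we get
\begin{align}\label{eq:lengths}
\av{f}\le C\ln(\Theta N).
\end{align}

Take first $f=c\|\alpha(x)\|^2/\ell$, for which $\Theta=C$. Together with~\eqref{eq:delta} and Lemma~\ref{lem:types}, this gives $\av{\Delta^2/\ell}\le C\ln N$. By the Cauchy--Schwarz inequality, $\av{\Delta}\le C\sqrt{N\ln N}$.

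Take next $f(x)=\max_y(\iota(x;y)-\ln M)^+$, where $y$ runs over the dictionary words of the same length as $x$, and $f=0$ if there are none. Here $\Theta=1+S$, so $\av{(\iota-\ln M)^+}=o(\sqrt N)$. Since $|\iota-\ell R|\le C\Delta$, we have
\begin{align}
R(\ell-N)^+\le C\Delta+(\iota-\ln M)^++\ln N.
\end{align}
Also $\av{|\ell-N|}=2\av{(\ell-N)^+}-\av{\ell}+N\av{1}$. With~\eqref{eq:basic}, this proves the first claim. It also gives $\av{1}\ge1-C\sqrt{(\ln N)/N}$. An irregular word has $|\ell-N|+\Delta>N^{3/4}$, so $\av{1-\chi}=O(N^{-1/5})$. This proves the second claim.

For~\eqref{eq:psiavg}, fix $\gamma>0$. Call a position $t$ \emph{ordinary} if both of the following hold:
\begin{itemize}
\item the average of $\psi\big(\alpha(X_{t+(j-1)n+1}^{t+jn})/\sqrt N\big)$ over $1\le j\le k$ is within $\gamma$ of $\bbE\psi(G_X)$;
\item every source segment in $(t,t+2kN]$ of length at most $2kN^{3/4}$ has $\|\alpha\|\le N^{2/5}$.
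\end{itemize}
By the central limit theorem and Hoeffding's inequality, each $t$ is ordinary with probability at least $1-N^{-3}$.

Split the phrases into consecutive groups of $k$. The expected number of groups that start at a position that is not ordinary is at most $TN^{-3}$. Their phrases, those of the groups containing an irregular word, and those of the last incomplete group contribute $O(kN^{-1/5})$ to $\av{1}$. In any other group, starting at $t$, the $j$th boundary is within $2kN^{3/4}$ of $t+jn$. The average of $\psi(\xi)$ over that group is therefore within $\gamma+o(1)$ of $\bbE\psi(G_X)$. As $\gamma$ is arbitrary, \eqref{eq:psiavg} follows.
\end{IEEEproof}

\begin{lemma}\label{lem:conv}
Under the assumptions of Theorem~\ref{thm:main}, $\ln M^*(N,D,S)\ge NR+\ln(\sqrt N/L_0)+\kappa-o(1)$.
\end{lemma}
\begin{IEEEproof}
Fix $\gamma\in(0,1)$, take $\psi$ from Lemma~\ref{lem:gauss}(b), and now put $L:=(1+\gamma)L_0$. Define the \emph{surplus} of a word $y$ on a phrase $x$ by
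\begin{align}\label{eq:surplus}
r(x,y):=\iota(x;y)-\ln M-2\gamma+\chi\cdot\Big(\psi(\xi)+\ln\frac{\sqrt N}{L}\Big).
\end{align}
We shall prove that $\av{r}\le o(1)$. By~\eqref{eq:basic} and Lemma~\ref{lem:regular}, this gives
\begin{align}
\ln M\ge NR+\ln(\sqrt N/L_0)+\kappa-4\gamma-o(1),
\end{align}
which suffices.

\emph{Step 1: One word.} For every word $y$ and every interval $I$ of length $L$, we claim that
\begin{align}\label{eq:oneword}
\bbE\big[e^{r(X^\ell,y)}\bone\{r(X^\ell,y)\in I\}\big]\le e^{-\gamma}/M.
\end{align}
If $y$ is irregular, or if $m(y)>\ln^2N$, this follows directly from~\eqref{eq:com}. In the remaining case, use~\eqref{eq:com} to pass to $W(\cdot|y)$. Under that law, $(\alpha(X^\ell),\iota(X^\ell;y))/\sqrt N$ has covariance $\Sigma+o(1)$, and its mean is within $o(1)$ of $\calZ$. The event $r\in I$ confines $\iota$ to an interval of length $L+2\|\psi\|_\infty$. Since $\calZ$ contains the last coordinate axis, the location of that interval can be absorbed into $z$ in~\eqref{eq:dual}. Lemma~\ref{lem:window}, with $h=e^\psi$, bounds the left side of~\eqref{eq:oneword} by $e^{-2\gamma}(e^{\gamma/2}+o(1))/M$. This proves the claim.

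\emph{Step 2: Climbs.} Cut the sequence of phrases into runs, from left to right. A run ends as soon as the sum of its surpluses lies outside $(0,L]$. Call a run a \emph{climb of order $h$}, for an integer $h\ge1$, if its sum lies in $(hL,(h+1)L]$. Every other run has sum at most $0$, except for a final unfinished run, whose sum is at most $L$. If $h_1,h_2,\ldots$ are the orders of the climbs, then
\begin{align}\label{eq:climbsum}
\sum_ir_i\le2L\sum_jh_j+L.
\end{align}

Fix a starting position, a state $\sigma$, an order $h$ and an index string $\mathbf w$. Let $\calE$ be the event that the words so specified have total surplus in $(hL,(h+1)L]$ and all earlier partial sums in $(0,L]$. Given the source letters under the earlier words, $\calE$ confines the surplus of each word to an interval of length $L$. We apply~\eqref{eq:oneword} once per word, from the last to the first. This gives $e^{hL}\bbP(\calE)\le(e^{-\gamma}/M)^{|\mathbf w|}$, and hence
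\begin{align}\label{eq:oneclimb}
\sum_{\mathbf w}\bbP(\calE)\le Ce^{-hL}.
\end{align}

\emph{Step 3: Counting the climbs.} The point is that the start of a climb can be described with about $L_0$ nats, which is less than $L$. Describe the $j$th climb by $(p_j,v_j,\sigma_j,h_j,\mathbf w_j)$. Here $p_j\ge0$ is the number of phrases between it and the previous climb (or the origin), and $v_j\ge0$ is their total length. The other three entries are its initial state, its order and its index string. Any list of such tuples determines disjoint source segments, and hence independent events $\calE_j$. To such a list, attach
\begin{align}
Z:=\prod_j\frac{\bone\{\calE_j\}\,e^{h_j(L-1)}}{C_3\,S\sqrt N\,(1+p_j)^2\,\big(1+|v_j-p_jN|/\sqrt N\big)^2}.
\end{align}
For every $p$, we have $\sum_v(1+|v-pN|/\sqrt N)^{-2}\le C\sqrt N$. By~\eqref{eq:oneclimb}, the expectations of one factor, summed over all tuples, total at most $1$ when $C_3$ is large. Summing over lists of at most $T$ tuples gives $\sum\bbE Z\le T+1$.

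Apply~\eqref{eq:kraft} to the list of the actual climbs. Use the inequality $\ln(1+a)\le\ln\Theta+a/\Theta$ with $\Theta:=e^{\gamma L_0/8}\ge N^{\gamma/16}$. The number of climbs is at most $\sum_jh_j$. Also $\sum_jp_j\le K_T$ and $\sum_j|v_j-p_jN|\le\sum_i|\ell_i-N|$. With $\bar h:=(N/T)\,\bbE\sum_jh_j$, we obtain
\begin{align}
(L-1)\bar h\le\big(L_0+\ln C_3+4\ln\Theta\big)\bar h+\frac2\Theta\Big(\av{1}+\frac{\av{|\ell-N|}}{\sqrt N}\Big)+N^{-2}.
\end{align}
By Lemma~\ref{lem:regular}, this says that $(\gamma L_0/2-C)\bar h\le CN^{-\gamma/16}\sqrt{\ln N}$. Therefore $L\bar h\to0$, and~\eqref{eq:climbsum} gives $\av{r}\le o(1)$.
\end{IEEEproof}

Lemmas~\ref{lem:gauss}, \ref{lem:ach} and~\ref{lem:conv} together prove Theorem~\ref{thm:main}.

\appendices
\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
Choose linear coordinates in which $\Sigma$ is the identity, $\calZ$ is spanned by the first $m$ axes, and the first $m$ coordinates $U_1,\ldots,U_m$ of $(G_X,0)$ are independent. Let $s_i\ge0$ be their variances. In these coordinates, let $\Gamma$ be diagonal, with entries $(s_i-1)^+$ for $i\le m$ and $0$ otherwise. For $z\in\calZ$,
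\begin{align}\label{eq:kkt}
\bbE\,\frac{\phi_\Sigma((G_X,0)-z)}{\phi_{\Sigma+\Gamma}(G_X,0)}
=\prod_{i\le m}\bbE\,\frac{\phi_1(U_i-z_i)}{\phi_{\max\{s_i,1\}}(U_i)}
=\prod_{i\le m:\,s_i<1}e^{(s_i-1)z_i^2/2}\le1.
\end{align}
Average~\eqref{eq:kkt} over a centered Gaussian $z$ with any admissible covariance, and apply Jensen's inequality. This shows that $\Gamma$ attains the minimum in~\eqref{eq:kappa}.

Return to the original coordinates. For any admissible $\Gamma'$, the function $\phi_{\Sigma+\Gamma'}(\cdot,0)$ is $(2\pi V')^{-1/2}$ times a centered Gaussian density. Here $V'\ge V$ is the last diagonal entry of $\Sigma+\Gamma'$, and the covariance is the Schur complement of that entry. Since relative entropy is nonnegative, $\kappa\ge\frac12\ln(2\pi V)$. If $|\calY_0|=|\calX|$, then $\calZ$ is the whole space. The Schur complement $\Sigma'$ of $V$ in $\Sigma$ satisfies $\Sigma'\preceq\Sigma_X$, and $\Gamma'=\operatorname{diag}(\Sigma_X-\Sigma',0)$ gives equality.

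(a) Write $\bbE[G_\iota|G_Y]=a^{\mathsf T}G_Y$. The map $z(b,\eta):=(A\eta,\,a^{\mathsf T}\eta+Rb)$ is a linear bijection onto $\calZ$. Let $p_Y$ be the density of $G_Y$. By Bayes' rule,
\begin{align}
p(\eta,-Rb|\xi)=p_Y(\eta)\,\frac{\phi_\Sigma((\xi,0)-z(b,\eta))}{\phi_{\Sigma_X}(\xi)}.
\end{align}
Choose $\Gamma'$ with range equal to $\calZ$ whose value in~\eqref{eq:kappa} is at most $\kappa+\gamma/2$. Choose $g_0$ so that $g_0(b,\eta)p_Y(\eta)$ is the centered Gaussian density under which $z(b,\eta)$ has covariance $\Gamma'$. Then $\|g_0\|=1$ and $f_{g_0,0}(\xi)=\phi_{\Sigma+\Gamma'}(\xi,0)/\phi_{\Sigma_X}(\xi)$.

Fix an even $g_1$, positive on $[-2,2]$, with integral at most $\gamma$. Let $g_2$ be $g_0$ times a continuous cutoff that is invariant under $(b,\eta)\mapsto(-b,-\eta)$. Then $\|g\|\le1+\gamma$. By monotone convergence, $\Psi_g(0)\ge-\kappa-\gamma$ for a wide enough cutoff. Symmetry gives $f_{g,\mu}(-\xi)=f_{g,-\mu}(\xi)$, so $\Psi_g$ is even. The Cauchy--Schwarz inequality gives $f_{g,\mu}f_{g,-\mu}\ge f_{g,0}^2$. Hence $\Psi_g(\mu)\ge\Psi_g(0)$.

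(b) Let $e^{\psi_0(\xi)}:=\phi_{\Sigma_X}(\xi)/\phi_{\Sigma+\Gamma}(\xi,0)$, so that $\bbE\psi_0(G_X)=\kappa$. Put $\psi:=\ln(\omega e^{\psi_0}+t)$, where $t>0$ and $\omega$ is a continuous, compactly supported cutoff with values in $[0,1]$. By~\eqref{eq:kkt}, the integral in~\eqref{eq:dual} is at most $1+t(2\pi V)^{-1/2}$. Take $t$ small, and then take the cutoff wide enough that $\bbE\psi(G_X)\ge\kappa-\gamma$. \hfill\IEEEQED

\section{Proofs of Lemmas~\ref{lem:window} and~\ref{lem:local}}\label{app:clt}
We use the Berry--Esseen theorem in the following form~\cite{Bentkus}. Consider a sum of $\ell$ independent, uniformly bounded vectors of fixed dimension, whose covariance is at least $c\ell$ times the identity. On every convex set, its law differs by at most $C/\sqrt\ell$ from the Gaussian law with the same mean and covariance.

For Lemma~\ref{lem:window}, approximate $h$ uniformly within $\gamma$ by a constant plus a finite linear combination of indicators of boxes. Since $\bbP(Z''\in I)\le C|I|$, this causes an error of at most $C\gamma|I|$. Replacing $(Z',Z'')$ by a Gaussian vector then causes an error $C_\gamma/\sqrt N=o(|I|)$. Finally, the integral of the Gaussian density against $h$ changes by $o(1)$, uniformly in $z$ and $t$, when the covariance is replaced by $\Omega$ and the last coordinate is moved to $t$. Now let $\gamma\to0$. For a compact family, apply this to a finite net.

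For Lemma~\ref{lem:local}(a), each unit interval has probability at most $C/\sqrt\ell$, and we sum a geometric series. For (b), it suffices to treat $C_0\le|I|\le2C_0$. Tilt the law of $Z$ by $e^{tZ}$. For $|t|\le1$, the tilted variance is of order $\ell$. So if $c_0$ is small, some $|t|\le Ca/\sqrt\ell\le1$ moves the mean to the midpoint of $I$. If $C_0$ is large, the tilted probability of $I$ is at least $c|I|/\sqrt\ell$. On $I$, the density of the original law with respect to the tilted one is $e^{-t(Z-\bbE Z)}\,\bbE e^{t(Z-\bbE Z)}\ge e^{-Ca^2}$. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}
We have $P=\sum_{y\in\calY_0}Q(y)W(\cdot|y)$ and $|\calY_0|\ge2$. By linear independence, $W(\cdot|y)\ne P$ for each $y\in\calY_0$, so $\iota(\cdot\,;y)$ is not constant. Hence, for every word $y$ of length $\ell$ and every $u$,
\begin{align}\label{eq:tail}
\bbP(\iota(X^\ell;y)\ge u)\le Ce^{-u}/\sqrt\ell.
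\end{align}
Indeed, if $m(y)\ge\ell/2$, this follows from~\eqref{eq:com} alone. Otherwise it follows from~\eqref{eq:com} and Lemma~\ref{lem:local}(a).

For (a), let $l$ be the codeword length in nats. Kraft's inequality and~\eqref{eq:tail} give $\bbP(\iota(X^N;Y^N)-l\ge u)\le Ce^{-u}/\sqrt N$. Thus $NR-\bbE l\le\bbE[\iota-l]\le-\frac12\ln N+C$.

For (b), Wald's identity gives $\bbE\,\iota(X^\tau;Y^\tau)\ge NR$. If $u\ge NR/2$, only words of length at least $cN$ can have $\iota\ge u$. So $\bbP(\iota(X^\tau;Y^\tau)\ge u)\le CMe^{-u}/\sqrt N$ for such $u$. It follows that $NR\le\max\{NR/2,\,\ln M-\frac12\ln N\}+C$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:st}}\label{app:st}
Call $x\in\calX^\ell$ \emph{covered} if some $y\in\calC_\ell$ has $d(x,y)\le\ell D$, that is, $\iota(x;y)\ge\jmath(x)$. We combine distortion-ball estimates of the kind used in~\cite{ZYW,Tan,Fan} with a renewal bound. Put $u:=\ln M-\frac12\ln N$. For a large fixed $C_4$, define
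\begin{align}
J^\pm(x):=\jmath(x)\pm C_4\|\alpha(x)\|^2/N,\qquad J^\pm_\ell:=J^\pm(X^\ell).
\end{align}
For $\ell\le6N$, the process $J^\pm_\ell-\ell(R\pm C_4\operatorname{tr}\Sigma_X/N)$ is a martingale with bounded increments. By Azuma's inequality, $J^\pm$ is in a given unit interval $m$ steps after its first visit there with probability at most $Ce^{-cm}$. Therefore, for all $u$ and all stopping times $\tau\le6N$,
\begin{align}\label{eq:renewal}
\sum_{\ell\le6N}\bbE\, e^{-|J^\pm_\ell-u|/2}\le C,\qquad \bbE J^\pm_\tau=R\,\bbE\tau+O(1).
\end{align}

\emph{Achievability.} Let $u=NR+C_5+o(1)$. For $\ell\le NR/\ln|\calY|$, take $\calC_\ell=\calY^\ell$, which covers every word. For larger $\ell\le\lceil2N\rceil$, draw $M$ words independently from $Q$. Let $\tau$ be the first $\ell\ge1$ such that $\ell=\lceil2N\rceil$ or some one-letter extension of $X^\ell$ is not covered. Then $\tau$ is a stopping time, and $X^\tau$ is always covered.

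Under $P_{Y|X}(\cdot|x)$, the mean of $\iota(x;Y^\ell)$ is $\jmath(x)+O(\|\alpha(x)\|)$. For $cN\le\ell\le\lceil2N\rceil$ and $\|\alpha(x)\|\le c'N$, Lemma~\ref{lem:local}(b) with $I=[\jmath(x),\jmath(x)+C_0]$ gives
\begin{align}
Q(\{y:\iota(x;y)\ge\jmath(x)\})\ge cN^{-1/2}e^{-J^+(x)}.
\end{align}
Outside a source event of probability $e^{-cN}$, we thus have $\bbP(\tau=\ell\,|\,X^\ell)\le|\calX|\exp(-ce^{u-J^+_\ell})$ for all $\ell<\lceil2N\rceil$, and also $J^+_{\lceil2N\rceil}\ge u$. By~\eqref{eq:renewal}, $\bbE(u-J^+_\tau)^+\le C$ for large $N$, with $C$ independent of $C_5$. Fix codebooks for which this bound holds. Then $R\,\bbE\tau\ge u-C$, so $\bbE\tau\ge N$ when $C_5$ is large. The converse below, applied with $\bbE\tau$ in place of $N$, shows that $\bbE\tau\le N+O(1)$.

\emph{Converse.} We may assume $\ln M\le NR+\ln N$. By enlarging $M$ if necessary, we may also assume $\ln M\ge NR$. For $\ell>5N$,
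\begin{align}
\bbP(\tau=\ell)\le\bbP(\jmath(X^\ell)<\ell R/2)+Me^{-\ell R/2}\le2e^{-c\ell}.
\end{align}
So $\tau':=\min\{\tau,\lceil5N\rceil\}$ has mean at least $N-o(1)$, and equals $\tau$ except with probability $e^{-cN}$.

Let $\mathcal A$ be the type class of a word $x$ of length $\ell\le6N$ with $J^-(x)\ge u$. Then $\ell\ge cN$ and $\|\alpha(x)\|^2\le CN^2/C_4$, with constants independent of $C_4$. For large $C_4$, the type of $x$ is thus as close to $P$ as we wish. We claim that for every $y\in\calY^\ell$,
\begin{align}\label{eq:ball}
\bbP\big(X^\ell\in\mathcal A,\ \iota(X^\ell;y)\ge\jmath(x)\big)\le CN^{-|\calX|/2}e^{-\jmath(x)}.
\end{align}
Suppose first that some $y'\in\calY_0$ occurs fewer than $\ell Q(y')/2$ times in $y$. Then $\Delta\ge c\ell$, so Lemma~\ref{lem:types} gives $\delta\ge c\ell$ on $\mathcal A$. The same lemma bounds the probability by $Ce^{-\jmath(x)-c\ell}$.

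Otherwise, form $cN$ disjoint groups of positions, each containing one occurrence of every letter of $\calY_0$. Under $W(\cdot|y)$, the contributions of these groups to $(\alpha(X^\ell),\iota(X^\ell;y))\in\bbR^{|\calX|}$ are i.i.d.\ with covariance at least $\Sigma$. By Esseen's concentration inequality~\cite{Esseen}, a sum of $m$ i.i.d.\ vectors in $\bbR^{|\calX|}$ with a fixed nondegenerate law lies in any unit cube with probability at most $Cm^{-|\calX|/2}$. Use~\eqref{eq:com} and sum over unit intervals for $\iota$. This proves~\eqref{eq:ball}.

Stirling's formula gives $\bbP(X^\ell\in\mathcal A)\ge cN^{-(|\calX|-1)/2}e^{-C\|\alpha(x)\|^2/N}$, with $C$ independent of $C_4$. For large $C_4$, a union bound over $\calC_\ell$ then yields
\begin{align}
\bbP(X^\ell\text{ is covered}\,|\,X^\ell\in\mathcal A)\le Ce^{u-J^-(x)}.
\end{align}
By~\eqref{eq:renewal},
\begin{align}
\bbE(J^-_{\tau'}-u)^+\le C\sum_{\ell\le6N}\bbE\big[(J^-_\ell-u)^+e^{u-J^-_\ell}\big]+o(1)\le C.
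\end{align}
Hence $NR\le\bbE J^-_{\tau'}+C\le\ln M-\frac12\ln N+C$. \hfill\IEEEQED

\end{document}
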